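# A Short Proof of Global and Superlinear Convergence of the Li–Fukushima Smoothing Broyden-like Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorems of Li and Fukushima for their smoothing Broyden-like method for variational inequality problems. The algorithm and its parameter ranges are unchanged, and we keep their assumptions of a bounded level set and Lipschitz continuous derivatives. If the smoothed Jacobians are eventually nonsingular at one accumulation point of the iterates, then every accumulation point is a KKT point. If one accumulation point is a strictly complementary KKT point with nonsingular Jacobian, then the whole sequence converges to it superlinearly. Both results come from one observation: near a regular accumulation point, whether or not it is a solution, the line search forces the iterates to have finite length. A single estimate for the Broyden-like update then serves both theorems, and the usual averaging argument is not needed. The corresponding theorems for complementarity problems with a $P_0$ function follow.

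**Key words:** Variational inequality problem, nonlinear complementarity problem, Broyden-like method, finite length, global convergence, superlinear convergence

## 1. Introduction

Let $F:R^n\to R^n$ be continuously differentiable, and let $g:R^n\to R^{m_1}$ and $h:R^n\to R^{m_2}$ be twice continuously differentiable. The variational inequality problem on $X=\{x \mid g(x)\ge 0,\ h(x)=0\}$ asks for $x\in X$ with
$$F(x)^T(y-x)\ge 0,\qquad \forall y\in X. \tag{1.1}$$
Its KKT system, in the unknown $z=(x,\lambda,\mu)\in R^N$ with $N=n+m_1+m_2$, is
$$L(z):=F(x)-\nabla g(x)\lambda-\nabla h(x)\mu=0,\quad \lambda\ge0,\quad g(x)\ge0,\quad \lambda^Tg(x)=0,\quad h(x)=0. \tag{1.2}$$
The choice $X=R^n_+$ gives the nonlinear complementarity problem (NCP)
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.3}$$

A quasi-Newton direction for such a system need not decrease the residual, which makes global convergence delicate. Griewank [6] obtained it for Broyden-like methods for smooth equations by means of a derivative-free line search. Li and Fukushima [7] combined a nonmonotone derivative-free search with a smoothing of (1.2), and proved global convergence [7, Theorem 4.2] and superlinear convergence [7, Theorem 5.1]. They went on to treat smooth equations [8] and semismooth equations [9]. Burdakov and Kamandi [3] extended [8] to multipoint secant methods.

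The analysis in [7] has two stages, as does that in [3, 8]. In the global stage, the steps $s_k$ are known only to satisfy $\sum\|s_k\|^2<\infty$. An averaging argument, which [7] traces to [6], shows that the errors of the Broyden approximation along the steps tend to zero in Cesàro mean, and one continues along subsequences. In the local stage, the update is analyzed again with $\sum\|s_k\|<\infty$. In [7] this is accompanied by several explicit estimates for the smoothing function.

We show that the two stages can be merged for the method of [7]. Its line search makes the changes in the smoothed residual summable. Near any point with nonsingular Jacobian, these changes bound the steps, so the iterates are captured and $\sum\|s_k\|<\infty$. The point need not be a solution. This fact is therefore available already in the proof of global convergence, and it leads to one formula for the search direction, (4.1) below, from which both theorems follow directly. Three short lemmas replace the nine lemmas and the auxiliary theorem in Sections 3–5 of [7]. The hypotheses also become slightly weaker: nonsingularity is needed at just one accumulation point, and convergence of the iterates is no longer assumed in the superlinear theorem.

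The individual tools are not new. The descent inequality of Lemma 3.1 and the final line search contradiction in Theorem 4.1 come from [7]. Summability of the steps is also used in [7, Lemma 5.4], after convergence to a solution has been assumed, and in other local analyses such as [13]. The capture argument is familiar from descent methods [1]. The Frobenius norm estimate belongs to the classical theory of Broyden's update [2, 4, 11], and treating the smoothing parameter as a variable follows Qi, Sun and Zhou [12]. Our contribution is to establish finite length first, and so to remove the separate global analysis of the update. No result from these papers is assumed in the proofs.

Section 2 records the properties of the smoothing. Section 3 states the algorithm and its descent property. Sections 4 and 5 prove global and superlinear convergence. Section 6 deals with the NCP, and Section 7 comments on the scope of the argument.

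## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. For real $\epsilon$, the perturbed Fischer–Burmeister function is
$$\phi^\epsilon(a,b)=\sqrt{a^2+b^2+\epsilon^2}-a-b .$$
Its case $\epsilon=0$, used in [5], vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. Put
$$H^\epsilon(z)=\begin{pmatrix}L(z)\\ -\big(\phi^\epsilon(\lambda_i,g_i(x))\big)_{i=1}^{m_1}\\ -h(x)\end{pmatrix}.$$
Then $H^0$ is continuous, and its zeros are the solutions of (1.2). Let $J^\epsilon(z)$ denote the Jacobian of $H^\epsilon$ with respect to $z$; this is the transpose of $\nabla H^\epsilon(z)$ in [7]. It exists everywhere when $\epsilon\ne0$.

**Lemma 2.1** *(i) For all $z,\epsilon,\epsilon'$, we have $H^{-\epsilon}=H^\epsilon$ and*
$$\|H^\epsilon(z)-H^{\epsilon'}(z)\|\le\sqrt{m_1}\,|\epsilon-\epsilon'|. \tag{2.1}$$

*(ii) Let $\bar z=(\bar x,\bar\lambda,\bar\mu)$. Suppose that $\nabla F$, $\nabla^2g$, $\nabla^2h$ are Lipschitz continuous near $\bar x$, and that $(\bar\lambda_i,g_i(\bar x),\bar\epsilon)\neq0$ for every $i$. Then the map $(z,\epsilon)\mapsto H^\epsilon(z)$ has a Lipschitz continuous derivative near $(\bar z,\bar\epsilon)$.*

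**Proof** We have $\phi^\epsilon(a,b)=\|(a,b,\epsilon)\|-a-b$. This is even in $\epsilon$, and the triangle inequality gives (2.1). For (ii), the norm is infinitely differentiable away from the origin, and the class of maps with locally Lipschitz derivative is closed under sums, products and composition. □

We call the pair $(\bar z,\bar\epsilon)$ *regular* if $(z,\epsilon)\mapsto H^\epsilon(z)$ has a Lipschitz continuous derivative near it and $J^{\bar\epsilon}(\bar z)$ is nonsingular. We shall also use the mean value formula for a continuously differentiable map $G$:
$$G(w+d)-G(w)=\int_0^1G'(w+td)\,d\;dt. \tag{2.2}$$

## 3. Algorithm

Abbreviate $H^{\epsilon_k}$ and $J^{\epsilon_k}$ to $H^k$ and $J^k$ for $k\ge1$, and put $r_k=\|H^0(z_k)\|$. The following is Algorithm 1 of [7]. It stops as soon as an iterate with $r_k=0$ is produced.

**Algorithm 1**

**Step 0.** Take $\rho,\bar\theta\in(0,1)$, $\sigma_2>0$, and $\gamma>0$ with $\kappa:=\sqrt{m_1}\gamma<1$. Take $0<\sigma_1<(1-\kappa)/(1+\kappa)$, and numbers $\eta_k>0$ with $\sum_k\eta_k\le\eta<\infty$. Take $z_1\in R^N$, a nonsingular matrix $B_1$, and $0<\epsilon_1\le\gamma r_1/2$. Set $k=1$.

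**Step 1.** Compute $p_k=-B_k^{-1}H^0(z_k)$.

**Step 2.** Let $\alpha_k$ be the first $\alpha$ in the list $1,\rho,\rho^2,\ldots$ for which
$$\|H^k(z_k+\alpha p_k)\|-\|H^k(z_k)\|+\sigma_1\|H^k(z_k+\alpha p_k)-H^k(z_k)\|+\sigma_2\|\alpha p_k\|^2\le\eta_k. \tag{3.1}$$

**Step 3.** Set $s_k=\alpha_kp_k$, $z_{k+1}=z_k+s_k$ and $y_k=H^k(z_{k+1})-H^k(z_k)$.

**Step 4.** Set
$$B_{k+1}=B_k+\theta_k\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2}, \tag{3.2}$$
with any $\theta_k\in[1-\bar\theta,1+\bar\theta]$ that keeps $B_{k+1}$ nonsingular.

**Step 5.** If $\epsilon_k<\gamma r_{k+1}$, keep $\epsilon_{k+1}=\epsilon_k$. Otherwise *reduce* the parameter, by taking $0<\epsilon_{k+1}\le\frac12\min\{\gamma r_{k+1},\epsilon_k\}$.

**Step 6.** Increase $k$ by one and return to Step 1.

Step 2 terminates because the left side of (3.1) tends to zero with $\alpha$. Step 4 is possible because $s_k\ne0$ and $\det B_{k+1}$ is an affine function of $\theta_k$ that is nonzero at $\theta_k=0$.

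From now on we assume that the algorithm does not stop. Then
$$0<\epsilon_k\le\gamma r_k\quad\text{for all }k, \tag{3.3}$$
and $\{\epsilon_k\}$ is nonincreasing. Denote its limit by $\bar\epsilon$. Either there are finitely many reductions and $\epsilon_k=\bar\epsilon>0$ for all large $k$, or there are infinitely many and $\bar\epsilon=0$.

Define the level set
$$\Omega=\Big\{z \;\Big|\; \|H^0(z)\|\le\frac{(1+\kappa)r_1+\eta}{1-\kappa}\Big\}.$$

**Lemma 3.1** *(i) $\sum_k\|y_k\|<\infty$ and $s_k\to0$.*

*(ii) The iterates lie in $\Omega$, and their accumulation points lie in its interior.*

*(iii) If $\bar\epsilon=0$, then $r_k\to0$.*

**Proof** Put $V_k=\|H^k(z_k)\|+\sqrt{m_1}\,\epsilon_k+\sum_{j\ge k}\eta_j$. By (2.1) and (3.1),
$$V_{k+1}\le\|H^k(z_{k+1})\|+\sqrt{m_1}\,\epsilon_k+\sum_{j>k}\eta_j\le V_k-\sigma_1\|y_k\|-\sigma_2\|s_k\|^2 .$$
Since $V_k\ge0$, summation gives (i). By (2.1) again,
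$$r_k\le V_k\le r_k+2\sqrt{m_1}\,\epsilon_k+\sum_{j\ge k}\eta_j. \tag{3.4}$$
Hence $r_k\le V_2<V_1\le(1+\kappa)r_1+\eta$ for $k\ge2$, which gives (ii).

If $\bar\epsilon=0$, then along the infinitely many reductions we have $r_{k+1}\le\epsilon_k/\gamma\to0$, and so $V_{k+1}\to0$ by (3.4). As $\{V_k\}$ decreases, $r_k\le V_k\to0$ along the whole sequence. □

We use the standing assumption of [7].

**Assumption A** The set $\Omega$ lies in a bounded convex set $D$, and $\nabla F$, $\nabla^2g$, $\nabla^2h$ are Lipschitz continuous on the projection of $D$ onto the $x$-space.

Under this assumption, Lemma 3.1 (ii) shows that $\{z_k\}$ has accumulation points, and that the Lipschitz hypothesis of Lemma 2.1 (ii) holds at each of them.

## 4. Global Convergence

The next two lemmas apply both when $\bar\epsilon>0$ and when $\bar\epsilon=0$. In each, $\bar z$ is an accumulation point of $\{z_k\}$ and $J=J^{\bar\epsilon}(\bar z)$.

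**Lemma 4.1** *If $(\bar z,\bar\epsilon)$ is regular, then $\sum_k\|s_k\|<\infty$ and $z_k\to\bar z$.*

**Proof** Let $c=1/(2\|J^{-1}\|)$. Choose $\delta>0$ so that $\|J^k(z)-J\|\le c$ whenever $\|z-\bar z\|\le2\delta$ and $k$ is large. For such $k$, if $z_k$ and $z_{k+1}$ are both within $2\delta$ of $\bar z$, then (2.2) gives
$$\|y_k\|\ge\|Js_k\|-c\|s_k\|\ge c\|s_k\|.$$
By Lemma 3.1 (i), there is a large index $l$ such that $\|s_k\|\le\delta$ for all $k\ge l$ and
$$\|z_l-\bar z\|+c^{-1}\sum_{j\ge l}\|y_j\|\le\delta.$$
Suppose that $z_l,\ldots,z_k$ are within $\delta$ of $\bar z$. Then $z_{k+1}$ is within $2\delta$, so $\|s_j\|\le\|y_j\|/c$ for $l\le j\le k$. By the choice of $l$, the point $z_{k+1}$ is in fact within $\delta$. By induction, $\|s_k\|\le\|y_k\|/c$ for all $k\ge l$. Thus $\sum_k\|s_k\|<\infty$, and $\{z_k\}$ converges, necessarily to $\bar z$. □

**Lemma 4.2** *If $(\bar z,\bar\epsilon)$ is regular, then*
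$$p_k=-J^{-1}H^0(z_k)+o(r_k). \tag{4.1}$$

**Proof** Put $J_k=J^k(z_k)$, $E_k=B_k-J_k$, $w_k=s_k/\|s_k\|$ and $P_k=I-\theta_kw_kw_k^T$. The update (3.2) reads
$$E_{k+1}=E_kP_k+R_k,\qquad R_k=\theta_k\frac{y_k-J_ks_k}{\|s_k\|}\,w_k^T+J_k-J_{k+1}.$$
By Lemma 4.1, $(z_k,\epsilon_k)\to(\bar z,\bar\epsilon)$. The Lipschitz continuity of the derivative and (2.2) therefore give $\|R_k\|_F=O(\|s_k\|+\epsilon_k-\epsilon_{k+1})$, which is summable. Expanding the square, we find
$$\|E_k\|_F^2-\|E_kP_k\|_F^2=\theta_k(2-\theta_k)\|E_kw_k\|^2\ge(1-\bar\theta^2)\|E_kw_k\|^2. \tag{4.2}$$
Hence $d_k:=\|E_k\|_F-\|E_kP_k\|_F$ is nonnegative, and
$$\|E_{k+1}\|_F\le\|E_k\|_F-d_k+\|R_k\|_F .$$
Summation shows that $\{E_k\}$ is bounded and $d_k\to0$. The left side of (4.2) is at most $2\|E_k\|_F\,d_k$, so $E_kw_k\to0$.

Since $w_k=p_k/\|p_k\|$ and $J_k\to J$, we obtain
$$p_k+J^{-1}H^0(z_k)=J^{-1}(J-B_k)p_k=o(\|p_k\|).$$
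This implies $\|p_k\|=O(r_k)$, and (4.1) follows. □

The following theorem contains [7, Theorem 4.2], where nonsingularity is required at every accumulation point.

**Theorem 4.1** *Let Assumption A hold. Suppose that $\{z_k\}$ has an accumulation point $\bar z$ such that $J^k(\bar z)$ is nonsingular for all large $k$. Then the smoothing parameter is reduced infinitely often, $\|H^0(z_k)\|\to0$, and every accumulation point of $\{z_k\}$ solves (1.2).*

**Proof** By Lemma 3.1 (iii) and the continuity of $H^0$, it is enough to show that $\bar\epsilon=0$. Suppose that $\bar\epsilon>0$. Then $H^k=H^{\bar\epsilon}$ for large $k$, and $(\bar z,\bar\epsilon)$ is regular by Lemma 2.1 (ii). So $z_k\to\bar z$ and (4.1) holds.

Put $u=H^{\bar\epsilon}(\bar z)$ and $v=H^0(\bar z)$. By (3.3) and (2.1), we have $v\ne0$ and $\|u-v\|\le\kappa\|v\|$. Thus $u^Tv\ge(1-\kappa)\|v\|^2$ and $0<\|u\|\le(1+\kappa)\|v\|$, so that
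$$\frac{u^Tv}{\|u\|}\ge\frac{1-\kappa}{1+\kappa}\|v\|>\sigma_1\|v\|. \tag{4.3}$$

By (4.1), $p_k\to-J^{-1}v\ne0$. Since $s_k\to0$, it follows that $\alpha_k\to0$. For large $k$, the trial value $t_k=\alpha_k/\rho$ was therefore rejected, and the left side of (3.1) is positive at $\alpha=t_k$.

The maps $H^{\bar\epsilon}$ and $\|H^{\bar\epsilon}\|$ are continuously differentiable near $\bar z$, where their derivatives are $J$ and $u^TJ/\|u\|$. Dividing the left side of (3.1) at $\alpha=t_k$ by $t_k$, and passing to the limit with (2.2), we get
$$-\frac{u^Tv}{\|u\|}+\sigma_1\|v\|\ge0 .$$
This contradicts (4.3). □

## 5. Superlinear Convergence

A solution $\bar z$ of (1.2) is *strictly complementary* if $\bar\lambda_i+g_i(\bar x)>0$ for every $i$.

**Assumption B** Some accumulation point $\bar z$ of $\{z_k\}$ is a strictly complementary solution of (1.2), and $J^0(\bar z)$ is nonsingular.

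The corresponding assumption in [7] requires in addition that $z_k\to\bar z$. The next theorem therefore contains [7, Theorem 5.1].

**Theorem 5.1** *Let Assumptions A and B hold. Then $z_k\to\bar z$, $\alpha_k=1$ for all large $k$, and $\|z_{k+1}-\bar z\|=o(\|z_k-\bar z\|)$.*

**Proof** A subsequence of $\{r_k\}$ tends to zero, so $\bar\epsilon=0$ by (3.3). The pair $(\bar z,0)$ is regular by Lemma 2.1 (ii). Hence $e_k:=z_k-\bar z\to0$, and (4.1) holds with $J=J^0(\bar z)$.

Since $H^\epsilon$ is even in $\epsilon$, its partial derivative in $\epsilon$ vanishes at $(\bar z,0)$. Therefore
$$H^\epsilon(\bar z+e)=Je+o(\|e\|+|\epsilon|)\qquad\text{as }(e,\epsilon)\to0. \tag{5.1}$$
In particular, $H^0(z_k)=Je_k+o(\|e_k\|)$. From (3.3) and (4.1) we get
$$\epsilon_k=O(\|e_k\|),\qquad e_k+p_k=o(\|e_k\|). \tag{5.2}$$
Now (5.1) gives $H^k(z_k)=Je_k+o(\|e_k\|)$ and $H^k(z_k+p_k)=o(\|e_k\|)$. At $\alpha=1$, the left side of (3.1) thus equals
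$$-(1-\sigma_1)\|Je_k\|+o(\|e_k\|).$$
This is negative for large $k$, because $\sigma_1<1$, $J$ is nonsingular and $e_k\ne0$. So $\alpha_k=1$ eventually, and then $e_{k+1}=e_k+p_k=o(\|e_k\|)$ by (5.2). □

## 6. Broyden-like Method for Nonlinear Complementarity Problems

For the NCP (1.3), define $\Psi^\epsilon(x)=\big(\phi^\epsilon(F_i(x),x_i)\big)_{i=1}^n$. Algorithm 2 of [7] is Algorithm 1 with $H^\epsilon$, $z$ and $m_1$ replaced by $\Psi^\epsilon$, $x$ and $n$. We make the same replacements in $\Omega$.

Lemma 2.1 holds for $\Psi^\epsilon$ with the same proof. The hypotheses of part (ii) become that $\nabla F$ is Lipschitz continuous near $\bar x$ and $(F_i(\bar x),\bar x_i,\bar\epsilon)\ne0$ for every $i$. Sections 3–5 used no other property of $H^\epsilon$ apart from continuity and differentiability for $\epsilon>0$. Their results therefore apply, and only the nonsingularity conditions remain to be checked.

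Let $F'$ denote the Jacobian of $F$. The Jacobian of $\Psi^\epsilon$ at $x$ sends $d\in R^n$ to the vector with entries
$$a_i\,(F'(x)d)_i+b_i\,d_i,\qquad a_i=\frac{F_i(x)}{q_i}-1,\quad b_i=\frac{x_i}{q_i}-1, \tag{6.1}$$
provided that all the numbers $q_i=\sqrt{F_i(x)^2+x_i^2+\epsilon^2}$ are positive.

**Assumption A′** The set $\Omega$ lies in a bounded convex set $D$ on which $\nabla F$ is Lipschitz continuous and $F$ is a $P_0$ function. The latter means that, for distinct $x,x'\in D$, there is an index $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(F_i(x)-F_i(x'))\ge0$.

The next two theorems contain Theorems 6.1 and 6.2 of [7]. The $P_0$ argument is standard; compare [10].

**Theorem 6.1** *Under Assumption A′, the iterates of Algorithm 2 satisfy $\|\Psi^0(x_k)\|\to0$, and every accumulation point solves (1.3).*

**Proof** By Lemma 3.1 (ii), there is an accumulation point $\bar x$, and it is interior to $D$. Let $\epsilon>0$, so that $a_i,b_i<0$. Suppose that (6.1) vanishes at $\bar x$ for some $d\ne0$. For every $i$ with $d_i\ne0$, we then have
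$$d_i(F'(\bar x)d)_i=-(b_i/a_i)\,d_i^2<0.$$
Hence $td_i\,(F_i(\bar x+td)-F_i(\bar x))<0$ for all these $i$ when $t>0$ is small, contrary to the $P_0$ property. So the Jacobian of $\Psi^\epsilon$ at $\bar x$ is nonsingular for every $\epsilon>0$, and Theorem 4.1 applies. □

**Theorem 6.2** *Let Assumption A′ hold. Suppose that an accumulation point $\bar x$ of the iterates of Algorithm 2 satisfies $\bar x_i+F_i(\bar x)>0$ for every $i$, and that the principal submatrix $F'(\bar x)_{SS}$ is nonsingular, where $S=\{i\mid\bar x_i>0\}$. Then $\{x_k\}$ converges to $\bar x$ superlinearly.*

**Proof** By Theorem 6.1, $\bar x$ solves (1.3). At $(\bar x,0)$ we have $(a_i,b_i)=(-1,0)$ for $i\in S$, and $(a_i,b_i)=(0,-1)$ otherwise. If (6.1) vanishes, then $d_i=0$ outside $S$ and $F'(\bar x)_{SS}\,d_S=0$, so $d=0$. Theorem 5.1 applies. □

## 7. Discussion

Both convergence theorems rest on formula (4.1), which says that the search direction is asymptotically a Newton-type direction at a regular accumulation point. When $\bar\epsilon>0$, the formula is incompatible with the line search. At a strictly complementary solution, it gives unit steps and the superlinear rate. In Theorem 4.1, finite length is obtained only under the supposition $\bar\epsilon>0$, which is then refuted. That theorem, like its counterpart in [7], does not assert convergence of the whole sequence.

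The simplification depends on the term with coefficient $\sigma_1$ in (3.1), which makes $\sum_k\|y_k\|$ finite. The line search used in [3, 8] has no such term, and our argument does not replace the averaging lemma for those algorithms. Nor does it address superlinear convergence without strict complementarity, which is studied in [9].
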